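# Keyless Soft Watermarking Games with Watermarks Longer than the Host: Approaching the Shannon Limit under Weak Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vector form of the soft watermarking game of Mıhçak, Akyol, Başar and Langbort. Here $k$ standard Gaussian samples are hidden in $n$ host samples, there is no key, and the attacker is limited only in expected squared distortion. Let $\gamma$ be the ratio of the embedding budget to the attack budget. For every fixed $k>n$ we construct a deterministic scheme, valid for all hosts, whose error as $\gamma\to\infty$ is asymptotically no larger than that of the best $k$-dimensional quantizer with $\gamma^{n/2}$ points. When the block length is optimized at a fixed ratio $k/n>1$, the value of the game is therefore asymptotic to the Shannon limit $(1+\gamma)^{-n/k}$, with constant one. We also prove that this limit is never attained at finite $\gamma$. For Gaussian hosts, we determine the leading term of the loss at large $\gamma$ in two regimes: a strong host of fixed length, and unrestricted lengths.

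## 1 Introduction

In soft watermarking, the hidden information is itself a signal. The receiver estimates it, and an attacker tries to spoil the estimate without distorting the marked signal too much. Mıhçak, Akyol, Başar and Langbort [1] introduced this game and solved its scalar Gaussian version over linear encoders. They left open how much nonlinear encoders can gain, what happens in high dimension, and whether one should compress the watermark first and then hide the bits.

The natural benchmark comes from information theory. Suppose that $k$ standard Gaussian samples are hidden in $n$ host samples, and let $\gamma$ be the ratio of the two distortion budgets. If the attacker adds white Gaussian noise, the error per sample is at least $(1+\gamma)^{-n/k}$, even if the receiver knows the host. We call this the *Shannon limit*. Against that one attack, it is approached by compression followed by dirty paper coding [2], and by hybrid codes [3, 4]. Zero-delay schemes are studied in [5]. For $k>n$, with Gaussian noise and no host, Floor and Ramstad [6] give geometric conditions under which analog mappings can be expected to approach it.

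The game in [1] presents two further obstacles. First, the attacker may save its budget for rare, large perturbations. For this reason the digital watermarking capacity under expected distortion constraints is zero, even with a key [7]. Second, there is no key. Even under a peak constraint, an error-free keyless digital code is a sphere packing, and packings in high dimension lose a fixed number of bits per sample at large $\gamma$ [8].

We show that, when $k>n$, neither obstacle costs anything to first order as $\gamma\to\infty$. Our results are as follows.

- For fixed $k>n$, one deterministic scheme asymptotically matches the optimal $k$-dimensional quantizer with $\gamma^{n/2}$ points. This holds for every host, even if the attacker knows both signals (Theorem 1). Long blocks thus approach the Shannon limit (Corollary 1).
- For all lengths, hosts and budgets, a diffusion attack forces an error strictly above the Shannon limit (Theorem 2).
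- For a strong Gaussian host of fixed length and $\gamma\to\infty$, the best possible ratio to the Shannon limit is $1+(\log k+O(1))/k$ (Theorem 3 and Corollary 2).
- For white Gaussian hosts and unrestricted lengths, the watermark variance recoverable per host sample is $\log(1+\gamma)-(1+o(1))/(2\log\gamma)$ (Theorem 4). The Shannon limit corresponds to $\log(1+\gamma)$.

Our main construction develops the observation in [1] that the encoder must compress the host and the watermark jointly. It uses the known ideas of embedding by quantization [9] and of hiding a digital description together with an analog residual [10]. The new step is to fold the host space, so that the decoder is globally Lipschitz at no asymptotic cost.

Sec. 2 states the problem. Sec. 3.1 gives the construction, Sec. 3.2 the lower bounds, Sec. 3.3 the case of unrestricted lengths, and Sec. 3.4 a discussion. Numerical values are in Sec. 4 and conclusions in Sec. 5.

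## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$. We write $f$ for the standard Gaussian density on $\mathbb R^k$, and put
$$T_m=\int f^{m/(m+2)},\qquad\text{so that}\qquad T_m^{(m+2)/k}=2\pi(1+2/m)^{1+m/2}.$$

### 2.2 Problem Definition

The watermark is $X\sim\mathcal N(0,I_k)$; another variance only rescales the cost. The host $S\in\mathbb R^n$ is independent of $X$ and has a finite second moment. Its law is otherwise arbitrary unless we specify it.

The encoder forms $U=g(X,S)$ with a Borel map $g$. The attacker knows $g$ and produces $Y$ from $U$ through a Markov kernel $\mu$. The constraints are
$$\mathbb E|U-S|^2\le nP_E,\qquad \mathbb E|Y-U|^2\le nP_A, \tag{1}$$
and $\gamma=P_E/P_A$. A Borel decoder $h$ incurs the cost $J=k^{-1}\mathbb E|X-h(Y)|^2$. We study
$$J^*_{k,n}=\inf_g\ \sup_\mu\ \inf_h\ J .$$
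For $k=n=1$ and Gaussian $S$, this is Eq. (5) of [1].

### 2.3 Quoted Results

*Quantization* [11, 12]. For $Z$ uniform on $[0,1]^k$, let
$$Q_k=\inf_{N}\ \inf_{a_1,\dots,a_N}\ \frac{N^{2/k}}{k}\,\mathbb E\min_i|Z-a_i|^2 .$$
By Zador's theorem, the best $M$-point quantizer of $X$ has error $(c_k+o(1))M^{-2/k}$ per sample, where
$$c_k=Q_kT_k^{(k+2)/k}.$$
Moreover, $Q_2=5/(36\sqrt3)$ and $Q_k\le\Gamma(1+2/k)/(k\omega_k^{2/k})$. Stirling's formula then gives
$$c_k\le 1+(\log k+O(1))/k. \tag{2}$$

*Spherical spin glasses* [13, Proposition 3]; see also [14]. Let $p\ge3$ be an integer. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^n$ with covariance $\langle v,\tilde v\rangle^p$. Then
$$\lim_{n\to\infty}\frac{(\mathbb E\max H)^2}{n}=\frac{(p+z)^2}{p(1+z)}, \tag{3}$$
where $z>0$ solves $r(z)=1/p$, with
$$r(z)=\frac{1+z}{z^2}\log(1+z)-\frac1z=\int_0^1\frac{1-v}{1+zv}\,dv .$$

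## 3 Main Results

We first construct a scheme for fixed $k>n$. We then give two attacks that limit any improvement, and finally an encoder that nearly matches the first attack.

### 3.1 Folded Quantizers

**Theorem 1.** *Fix $k>n$ and $c>c_k$. For all sufficiently large $\gamma$, there are an encoder $g$ and a Lipschitz decoder $h$ with the following property. For every $s\in\mathbb R^n$, the signal $U=g(X,s)$ satisfies $\mathbb E|U-s|^2\le nP_E$, and every random vector $Y$, however it depends on $X$, satisfies*
$$\mathbb E|X-h(Y)|^2\le c\,\gamma^{-n/k}\Big(k-n+\frac{\mathbb E|Y-U|^2}{P_A}\Big). \tag{4}$$
*In particular, $J^*_{k,n}\le c\,\gamma^{-n/k}$ for every host.*

The decoder will map small cubes of the host space onto flat $n$-dimensional sheets in $\mathbb R^k$. The position within a sheet carries $n$ watermark coordinates. The choice of sheet quantizes the other $k-n$ coordinates jointly with the $n$ host coordinates, which is why a $k$-dimensional quantizer appears.

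*Proof.* Put $d=k-n$ and write $x=(x',x'')\in\mathbb R^n\times\mathbb R^d$. Fix $c'\in(c_k,c)$ and let $\delta^2=c'\gamma^{-n/k}$. Rescale the host space so that $P_A=\delta^2$, and write $P_E=R^2$. Then
$$R^n\delta^d=(c')^{k/2}, \tag{5}$$
so $R$ grows as a power of $1/\delta$. Set
$$\ell=\lceil\log(1/\delta)\rceil,\qquad \eta=\ell^{-2},\qquad b=\ell^5 .$$
All estimates below are for $\delta\to0$, and are uniform in $s$ and in the cube $C$.

Step 1 (Watermark Space): Take distinct points $a_1,\dots,a_N\in[0,1]^k$ with nearest-neighbor map $q$. For $Z$ uniform on $[0,1]^k$, let
$$e_1=\mathbb E|Z'-q(Z)'|^2/n,\qquad e_2=\mathbb E|Z''-q(Z)''|^2/d .$$
By the definition of $Q_k$ and the arithmetic-geometric mean inequality, we can fix these points and $\rho\in(0,1)$, independently of $\delta$, so that
$$\beta:=\frac{N e_1^{n/2}e_2^{d/2}\,T_k^{1+k/2}}{\rho^n(c')^{k/2}}<1 .$$

The function $t=T_k^{-1/2}f^{-1/(k+2)}$ satisfies $\int ft^2=1$ and $\int t^{-k}=T_k^{1+k/2}$. Cut $[-\ell,\ell)^k$ into cubes $C=C'\times C''$ of side $\eta$. On each of them, $f$ is constant up to a factor $1+O(1/\ell)$. Let $t_C$ be the smaller of $\ell^2$ and the value of $t$ at the center of $C$. Then
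$$\sum_C\mathbb P(X\in C)\,t_C^2\le1+o(1),\qquad \sum_C\eta^kt_C^{-k}\le T_k^{1+k/2}+o(1), \tag{6}$$
since the truncation adds at most $(2/\ell)^k$ to the second sum. Define
$$A_C=\rho\,t_CR/\sqrt{e_1},\qquad B_C=\eta/(bK_C)^n,$$
where $K_C$ is the least positive integer for which $B_C\le t_C\delta/\sqrt{e_2}$. As $K_C\to\infty$, we have $B_C=(1-o(1))t_C\delta/\sqrt{e_2}$.

Cut $C$ into $K_C^{nd}$ *patches* $\Pi=C'\times\Pi''$, where $\Pi''$ is a cube of side $b^nB_C$. Match these patches bijectively with the shifts
$$v_\Pi\in K_C^{-d}\{0,\dots,K_C^d-1\}^n .$$

Step 2 (Host Space): A *cell* is a cube of the grid $\eta\mathbb Z^n$. In each cube of the coarser grid $\lambda\mathbb Z^n$, where $\lambda=\eta(b^d+\ell^4)$, call the lowest corner subcube of side $\eta b^d$ a *tile*. Distinct tiles are at least $\ell^2$ apart, and $\lambda=(1+o(1))\eta b^d$. Each tile has $b^{nd}$ cells, which we label by $j''\in\{0,\dots,b^n-1\}^d$.

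A *request* is a triple $(\Pi,j',i)$, where $\Pi$ is a patch of some cube $C$, $j'\in\mathbb Z^n$ and $1\le i\le N$. Its *location* is $A_C(v_\Pi+j'+a_i')$. For fixed $C$ and $i$, the locations form a translate of $\sigma_C\mathbb Z^n$, where $\sigma_C=A_C/K_C^d$. By (5),
$$\sigma_C^n=A_C^n(b^nB_C/\eta)^d\le\ell^{O(1)} .$$

Partition $\mathbb R^n$ into the boxes of the grid $\Sigma\mathbb Z^n$, where $\Sigma=\lambda\lceil\sqrt R\rceil=o(R)$. By (5) and (6), the number of requests located in a box, divided by the number of its tiles, is at most
$$\sum_CN\Big(\frac\Sigma{\sigma_C}+1\Big)^n\Big(\frac\lambda\Sigma\Big)^n=(1+o(1))\sum_C\frac{N\eta^k}{A_C^nB_C^d}\le\beta+o(1)<1 .$$
We can therefore give every request its own tile, within the box containing its location.

Step 3 (Decoder): Let $h(y)=(\zeta(y),0)+\tau(y)+\chi(y)$, with the three terms defined as follows.

- The fold $\zeta$ has coordinates $\operatorname{dist}(y_i,2\eta\mathbb Z)$. It is 1-Lipschitz and maps each cell isometrically onto $[0,\eta]^n$.
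- On the tile of $(\Pi,j',i)$, let $\tau$ equal the lowest corner $\pi$ of $\Pi$. These values lie in $[-\ell,\ell]^k$ and tiles are $\ell^2$ apart, so $\tau$ is $O(1/\ell)$-Lipschitz. Extend each coordinate to $\mathbb R^n$ with the same Lipschitz constant, and clip it to $[-\ell,\ell]$.
- On the cell labeled $j''$ in that tile, let
$$\chi(y)=\min\{1,\ \operatorname{dist}(y,\text{cell boundary})/\sqrt\delta\}\cdot\big(0,\,B_C(j''+a_i'')\big).$$
Outside the assigned tiles, let $\chi=0$.

Put $\Delta=\sqrt d\,\max_Cb^nB_C\le\delta\,\ell^{O(1)}$. The map $\chi$ vanishes on all cell boundaries, so it is globally $(\Delta/\sqrt\delta)$-Lipschitz. Hence $h$ is $L$-Lipschitz with $1\le L=1+o(1)$, and $|h|=O(\ell)$.

Step 4 (Encoder): If $x\notin[-\ell,\ell)^k$, send $u=s$. Otherwise, let $x\in\Pi\subset C$ and write
$$s/A_C-v_\Pi=j'+z',\qquad (x''-\pi'')/B_C=j''+z'',$$
with $j',j''$ integer vectors and $z=(z',z'')\in[0,1)^k$. Let $a_i=q(z)$. In the tile of $(\Pi,j',i)$, send the point $u$ of cell $j''$ for which $\zeta(u)=x'-\pi'$.

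Given $X\in C$, the law of $z$ is within a factor $1+o(1)$ of a product law. In that law, $z''$ is uniform on $[0,1)^d$, and $z'$ is uniform on a translated grid of mesh $K_C^{-d}$ in $[0,1)^n$. Thus the law of $z$ converges weakly to that of $Z$ along any sequence of choices of $s$ and $C$. The quantization errors are bounded and almost everywhere continuous. Hence, uniformly,
$$\mathbb E\big[|z'-q(z)'|^2\,\big|\,X\in C\big]\to ne_1,\qquad \mathbb E\big[|z''-q(z)''|^2\,\big|\,X\in C\big]\to de_2 . \tag{7}$$
Since $|u-s|\le A_C|z'-a_i'|+\sqrt n\,\Sigma$, (6) and (7) give
$$\mathbb E|U-s|^2\le(\rho^2+o(1))nR^2\le nP_E .$$

Step 5 (Attack): Call $x$ *regular* if it lies in a cube $C$ and $x'$ is at least $2\sqrt\delta$ from the boundary of $C'$. For regular $x$, we have $x-h(u)=(0,B_C(z''-a_i''))$. By (6) and (7), regular points contribute at most $(1+o(1))d\delta^2$ to $\mathbb E|X-h(U)|^2$.

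Every $x\in[-\ell,\ell)^k$ has $|x-h(u)|\le\Delta$, and the irregular points of this cube have probability $O(\sqrt\delta/\eta)$. Points outside it contribute at most $\ell^{O(1)}e^{-\ell^2/2}$. So irregular points contribute $o(\delta^2/\ell)$ in total.

Let $x$ be regular. If $|y-u|\le\sqrt\delta$, then $h(y)-h(u)=(\zeta(y)-\zeta(u),0)$ is orthogonal to $x-h(u)$. If $|y-u|>\sqrt\delta$, then $|x-h(y)|\le(L+\Delta/\sqrt\delta)|y-u|$. In both cases,
$$|x-h(y)|^2\le|x-h(u)|^2+(L+\Delta/\sqrt\delta)^2|y-u|^2 .$$
For irregular $x$, we use instead
$$|x-h(y)|^2\le(1+\ell)|x-h(u)|^2+(1+1/\ell)L^2|y-u|^2 .$$
Taking expectations gives
$$\mathbb E|X-h(Y)|^2\le(1+o(1))\big(d\delta^2+\mathbb E|Y-U|^2\big),$$
which implies (4). For the last assertion, apply (4) conditionally on $S$ and use (1). □

### 3.2 Lower Bounds

We first show that a Lipschitz map cannot fit the watermark too well. The comparison in the proof is a weighted form of Mourtada's contraction property of the Wills functional [15]. It uses the Gaussian representation of that functional due to Vitale [16].

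**Lemma 1.** *Let $U$ take values in a finite set $\mathcal U\subset\mathbb R^n$, with $\mathbb E|U-S|^2\le nP$ and $P>0$. For every $L$-Lipschitz map $\psi:\mathcal U\to\mathbb R^k$ and every $\nu>0$,*
$$\mathbb E|X-\psi(U)|^2+n\nu L^2\ge kD,\qquad\text{where } D=(1+P/\nu)^{-n/k}.$$

*Proof.* Let $G\in\mathbb R^k$ and $G'\in\mathbb R^n$ be independent standard Gaussian vectors. Suppose that $|v_u-v_{u'}|\le|w_u-w_{u'}|$ for all $u,u'\in\mathcal U$. We claim that, for any constants $\theta_u$,
$$\mathbb E\max_ue^{\langle G,v_u\rangle-|v_u|^2/2-\theta_u}\le\mathbb E\max_ue^{\langle G',w_u\rangle-|w_u|^2/2-\theta_u}. \tag{8}$$
For $\beta\ge1$, the function $\Phi(\xi)=(\sum_ue^{\beta\xi_u})^{1/\beta}$ satisfies $\partial_{uu'}\Phi\le0$ for $u\ne u'$, and $\sum_{u'}\partial_{uu'}\Phi=\partial_u\Phi$. Put
$$\xi_u(t)=\sqrt{1-t}\,\langle G,v_u\rangle+\sqrt t\,\langle G',w_u\rangle-\tfrac12\big((1-t)|v_u|^2+t|w_u|^2\big)-\theta_u .$$
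Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Phi(\xi(t))=-\frac14\sum_{u\ne u'}\big(|w_u-w_{u'}|^2-|v_u-v_{u'}|^2\big)\,\mathbb E\,\partial_{uu'}\Phi\ge0 .$$
Letting $\beta\to\infty$ proves (8).

Now define
$$M(x,s)=\min_{u\in\mathcal U}\big\{|x-\psi(u)|^2+(\nu L^2/P)|u-s|^2\big\}.$$
Apply (8) with $v_u=\psi(u)/\sqrt D$, $w_u=L(u-s)/\sqrt D$ and $\theta_u=\nu|w_u|^2/(2P)$. Extending the maximum on the right to all $w\in\mathbb R^n$, we obtain
$$\int e^{-M(x,s)/(2D)}dx\le(2\pi D)^{k/2}\,\mathbb E\exp\frac{|G'|^2}{2(1+\nu/P)}=(2\pi D)^{k/2}(1+P/\nu)^{n/2}=(2\pi)^{k/2}.$$
The differential entropy of $X$ is $\frac k2\log(2\pi e)$, so Gibbs' inequality gives $\mathbb EM(X,s)\ge kD$ for every $s$. By independence, $\mathbb EM(X,S)\ge kD$. Bounding the minimum by its term at $u=U$ finishes the proof. □

Next we turn this into an attack. The duality between Lipschitz maps and reversible Markov chains is familiar from Ball's work [17]. Lipschitz graphs also occur as dual objects in backward martingale transport [18].

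**Lemma 2.** *In the setting of Lemma 1, for every $t>0$ there is an attack with*
$$\mathbb E|Y-U|^2\le tn\nu\qquad\text{and}\qquad \mathbb E\big|\mathbb E[X|Y]\big|^2\le\frac{e^{t-1}}t\,k(1-D).$$

*Proof.* We may assume that $p_u=\mathbb P(U=u)>0$ on $\mathcal U$, and that $U$ is not constant. Inner products below are in $L^2(p)$. Let $\hat x(u)=\mathbb E[X|U=u]$. For symmetric weights $w_{uu'}\ge0$ on pairs of distinct points, define
$$\mathcal L\psi(u)=p_u^{-1}\sum_{u'}w_{uu'}\big(\psi(u)-\psi(u')\big).$$
This operator is self-adjoint, and $\langle\psi,\mathcal L\psi\rangle=\sum_{\{u,u'\}}w_{uu'}|\psi(u)-\psi(u')|^2$.

Restrict $w$ to the simplex $\langle\mathrm{id},\mathcal L\,\mathrm{id}\rangle=n\nu$. On this simplex, $\max_w\langle\psi,\mathcal L\psi\rangle=n\nu\operatorname{Lip}(\psi)^2$. The minimax theorem and Lemma 1 give
$$\begin{aligned}\min_w\langle\hat x,(I+\mathcal L)^{-1}\hat x\rangle&=\min_w\sup_\psi\big\{2\langle\hat x,\psi\rangle-\langle\psi,\psi\rangle-\langle\psi,\mathcal L\psi\rangle\big\}\\&=\sup_\psi\big\{k-\mathbb E|X-\psi(U)|^2-n\nu\operatorname{Lip}(\psi)^2\big\}\le k(1-D).\end{aligned}$$

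Fix a minimizing $w$. The attacker starts the reversible Markov chain with generator $-\mathcal L$ at $U$. It observes the state $W$ at time $t/2$ and outputs $Y=\mathbb E[U|W]$. By reversibility, $\mathbb E[\psi(U)|W]=(e^{-t\mathcal L/2}\psi)(W)$ for every $\psi$. Hence
$$\mathbb E|Y-U|^2=\langle\mathrm{id},(I-e^{-t\mathcal L})\mathrm{id}\rangle\le tn\nu,\qquad \mathbb E\big|\mathbb E[X|Y]\big|^2\le\langle\hat x,e^{-t\mathcal L}\hat x\rangle .$$
Since $xe^{-x}\le1/e$, every eigenvalue $\lambda\ge0$ of $\mathcal L$ satisfies $e^{-t\lambda}\le e^{t-1}/(t(1+\lambda))$. The claim follows. □

**Theorem 2.** *For all $k$, $n$, $\gamma>0$ and every host,*
$$J^*_{k,n}\ \ge\ 1-\inf_{0<t\le1}\frac{e^{t-1}}t\Big(1-(1+t\gamma)^{-n/k}\Big)\ >\ (1+\gamma)^{-n/k}.$$

*Proof.* Given an encoder and a small $\epsilon>0$, choose a finite-valued function $\tilde U$ of $U$ with $\mathbb E|\tilde U-U|^2\le n\epsilon^2$. Apply Lemma 2 to $\tilde U$ with
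$$P=(\sqrt{P_E}+\epsilon)^2,\qquad t\nu=(\sqrt{P_A}-\epsilon)^2 .$$
By the triangle inequality, the resulting attack on $U$ satisfies (1). Letting $\epsilon\to0$ gives the first inequality.

The choice $t=1$ gives the Shannon limit. At $t=1$, the factor $e^{t-1}/t$ has derivative zero and the other factor has positive derivative. A slightly smaller $t$ therefore gives a strictly larger bound. □

When the host is strong, rounding the marked signal gives a bound that reflects the finite block length. Put $m=k+n$ and
$$b_{k,n}=\Big(\frac{12^n\,T_m^{m+2}}{\omega_m^2(m+2)^m}\Big)^{1/k}.$$

**Theorem 3.** *Let $S\sim\mathcal N(0,\sigma_s^2I_n)$. For all $k,n\ge1$,*
$$\liminf_{\gamma\to\infty}\ \liminf_{\sigma_s\to\infty}\ \gamma^{n/k}J^*_{k,n}\ge b_{k,n}.$$

*Proof.* We adapt the ball bound of quantization theory [12]. Rescale the host space so that $P_E=\delta^2:=b_{k,n}\gamma^{-n/k}$. The attacker rounds $U$ to a translate $\Lambda$ of $\sqrt{12P_A}\,\mathbb Z^n$. By averaging over translates, some translate satisfies (1). For that translate, $\mathbb E|S-Y|^2\le(1+\gamma^{-1/2})^2n\delta^2$.

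Fix $\epsilon>0$ and a continuous, compactly supported function $w$ with
$$0\le w\le(m+2)f^{-2/(m+2)}/T_m,\qquad \mathbb Ew(X)\ge m+2-\epsilon .$$
For any decoder,
$$kJ+\mathbb E|S-Y|^2\ge\delta^2\,\mathbb Ew(X)-\sum_{y\in\Lambda}\mathbb E\big(\delta^2w(X)-|X-h(y)|^2-|S-y|^2\big)_+ . \tag{9}$$
Each summand is at most a product of two factors. The first is the maximum of the host density within distance $\delta\sqrt{\max w}$ of $y$. As $\sigma_s\to\infty$, the sum of these maxima tends to $(12P_A)^{-n/2}$, uniformly over translates. The second is
$$\sup_a\iint\big(\delta^2w(x)-|x-a|^2-|v|^2\big)_+f(x)\,dx\,dv=\delta^{m+2}\Big(\frac{2\omega_m}{m+2}\max fw^{1+m/2}+o(1)\Big),$$
where the equality holds as $\delta\to0$ by uniform continuity.

We have $fw^{1+m/2}\le((m+2)/T_m)^{1+m/2}$ and $(12P_A)^{-n/2}\delta^m=12^{-n/2}b_{k,n}^{k/2}$. By the definition of $b_{k,n}$, the sum in (9) is thus at most $(2+o(1))\delta^2$. Therefore $kJ\ge(k-\epsilon-o(1))\delta^2$, uniformly over encoders and decoders. □

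### 3.3 Characterization for Unrestricted Lengths

Let $S\sim\mathcal N(0,\sigma_s^2I_n)$ with $\sigma_s>0$. The largest watermark variance recoverable per host sample is
$$V=\sup_{k,n}\frac kn\big(1-J^*_{k,n}\big).$$
The Shannon limit gives $V\le\log(1+\gamma)$. Define
$$F(\gamma)=\inf_{0<t\le1}\frac{e^{t-1}}t\log(1+t\gamma).$$

**Theorem 4.** *For white Gaussian hosts, as $\gamma\to\infty$ and uniformly in $\sigma_s>0$,*
$$F(\gamma)-O\Big(\frac{\log^2\gamma}{\gamma}\Big)\le V\le F(\gamma).$$
*In particular,*
$$V=\log(1+\gamma)-\frac1{2\log\gamma}+O\Big(\frac1{\log^2\gamma}\Big).$$

*Proof.* The upper bound follows from Theorem 2 and $1-e^{-x}\le x$. For the lower bound, put
$$E(p)=\min_{z>0}\,(1+p/z)\log(1+z)\qquad\text{for real }p>2 .$$
The derivative in $z$ is $(1-p\,r(z))/(1+z)$, and $r$ decreases from $1/2$ to $0$. So the minimizer solves $r(z)=1/p$. Substituting this equation shows that, for integer $p\ge3$, the limit in (3) equals $E(p)$. We first prove that, for $\gamma>1$ and even $p\ge4$,
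$$V\ge\frac p{p+1}\Big(1-\frac1\gamma\Big)^{p+2}E(p). \tag{10}$$

Step 1 (Encoder): Fix $P\in(P_A,P_E)$, and let $A=\sigma_s^2+P$ and $a=P/A$. Let $m$ now denote the least even integer with $am\ge p$, so that $am\le p+2$.

Let $k$ be the dimension of the space of spherical harmonics of degree $m$ on $\mathbb S^{n-1}$. A suitably scaled orthonormal basis gives a map $\psi:\mathbb S^{n-1}\to\mathbb R^k$ with
$$\langle\psi(w),\psi(\tilde w)\rangle=C_n(\langle w,\tilde w\rangle).$$
Here $C_n$ is the Gegenbauer polynomial of degree $m$, normalized by $C_n(1)=1$. Its coefficients converge to those of $q^m$ as $n\to\infty$. Both $1-C_n(q)$ and $1-q^m$ are divisible by $1-q^2$, and the second quotient is at least 1. Hence, uniformly on $[-1,1]$,
$$1-C_n(q)=(1+o(1))(1-q^m). \tag{11}$$

Let $W$ maximize $\langle X,\psi(w)\rangle$ over the subsphere
$$\mathcal B=\big\{w\in\mathbb S^{n-1}:\ \langle w,S/|S|\rangle=\sqrt{1-a}\big\}.$$
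Since $\mathcal B$ has no antipodal pair, (11) shows that $\psi$ is injective on $\mathcal B$ for large $n$. The support function of $\psi(\mathcal B)$ is differentiable almost everywhere, so $W$ is almost surely unique. Send $U=\sqrt{nA}\,W$. For large $n$,
$$\mathbb E|U-S|^2=nP+\mathbb E(|S|-\sqrt n\,\sigma_s)^2\le nP+2\sigma_s^2\le nP_E .$$

Rotations of $\mathbb R^n$ act orthogonally on the harmonics, and their joint action preserves the law of $(X,W)$. Thus $\mathbb E[X|W=w]$ has an equivariant version, which is fixed by all rotations fixing $w$. A zonal harmonic of given degree and pole is unique up to scale. Therefore
$$\mathbb E[X|W]=\lambda\psi(W),\qquad \lambda=\mathbb E\max_{w\in\mathcal B}\langle X,\psi(w)\rangle. \tag{12}$$

Step 2 (Embedding Strength): Write the points of $\mathcal B$ as $w=\sqrt{1-a}\,S/|S|+\sqrt a\,v$, where $v$ is a unit vector orthogonal to $S$. Then $\langle w,\tilde w\rangle=1-ay$ with $y=1-\langle v,\tilde v\rangle\in[0,2]$. We claim that
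$$1-(1-y)^p\le(1+1/p)\big(1-(1-ay)^m\big). \tag{13}$$
If $ay>1$, this follows from $|1-ay|\le|1-y|\le1$ and $m\ge p$. If $ay\le1$, then $(1-ay)^m\le e^{-py}$, so it suffices to show that
$$1-(1-y)^p\le(1+1/p)(1-e^{-py}).$$
For $y\le1$, use $(1-y)^p\ge e^{-py}(1-py^2)$ and $(py)^2\le e^{py}-1$. For $y>1$, the left side is at most its value at $y=1$, and the right side is increasing. This proves (13).

By (11), (13), the Sudakov–Fernique inequality and (3),
$$\lambda^2\ge(1-o(1))\,n\,\frac p{p+1}E(p). \tag{14}$$

Step 3 (Attack): Fix any admissible attack, and let $\tilde W$ be a conditionally independent copy of $W$ given $Y$. Then
$$1-\mathbb E\langle W,\tilde W\rangle=\mathbb E\big|W-\mathbb E[W|Y]\big|^2\le P_A/A=aP_A/P .$$
By (11), (12) and the convexity of $q^m$, uniformly over attacks,
$$\mathbb E\big|\mathbb E[X|Y]\big|^2=\lambda^2\,\mathbb E\,C_n(\langle W,\tilde W\rangle)\ge\lambda^2\big((1-aP_A/P)^m-o(1)\big).$$
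Also, $(1-aP_A/P)^m\ge(1-P_A/P)^{am}\ge(1-P_A/P)^{p+2}$. Using (14), and letting $n\to\infty$ and then $P\uparrow P_E$, we obtain (10).

Step 4 (Choice of Degree): For $\gamma>2$, choose $z>0$ with $z+1/r(z)=\gamma$. Put $p_*=1/r(z)$ and $\epsilon=p_*/\gamma$. For $t>0$, we have $e^{t-1}\ge e^{-\epsilon}(t+\epsilon)$, and so
$$\frac{e^{t-1}}t\log(1+t\gamma)\ge e^{-\epsilon}\Big(1+\frac{p_*}{t\gamma}\Big)\log(1+t\gamma)\ge e^{-\epsilon}E(p_*).$$
Both inequalities are equalities at $t=1-\epsilon=z/\gamma$. Hence
$$F(\gamma)=e^{-\epsilon}E(p_*)=\frac{e^{-\epsilon}}{1-\epsilon}\log(1+z),\qquad \epsilon=\frac z{(1+z)\log(1+z)}.$$
As $\gamma\to\infty$, this gives $\epsilon=1/\log\gamma+O(\log^{-2}\gamma)$ and
$$F(\gamma)=\big(1+\tfrac12\epsilon^2+O(\epsilon^3)\big)\big(\log\gamma-\epsilon+O(\epsilon^2)\big)=\log\gamma-\frac1{2\log\gamma}+O(\log^{-2}\gamma).$$

Finally, use the even integer $p\in(p_*-2,p_*]$ in (10). Since $E(p)/p$ is nonincreasing, $E(p)\ge(p/p_*)E(p_*)$. Moreover, $(1-1/\gamma)^{p+2}\ge e^{-\epsilon}(1-O(1/\gamma))$. Thus $V\ge(1-O(1/p_*))F(\gamma)$. Since $p_*\sim\gamma/\log\gamma$, the theorem follows. □

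### 3.4 Discussion

**Corollary 1. (Shannon Limit)** *For fixed $k>n$, uniformly over the host laws at all block lengths,*
$$\lim_{\gamma\to\infty}\ (1+\gamma)^{n/k}\inf_{j\ge1}J^*_{jk,jn}=1 .$$

**Corollary 2. (Cost of a Finite Block)** *Let $k>n$ and $S\sim\mathcal N(0,\sigma_s^2I_n)$. As $\sigma_s\to\infty$ and then $\gamma\to\infty$, all limit points of $\gamma^{n/k}J^*_{k,n}$ lie in $[b_{k,n},c_k]$. For fixed $n$, both endpoints are $1+(\log k+O(1))/k$.*

Corollary 1 follows from Theorems 1 and 2 and (2). Corollary 2 follows from Theorems 1 and 3, (2), and the estimate $\omega_m^2\sim(2\pi e/m)^m/(\pi m)$.

**Remark 1 (Linear Encoders)** If $k>n$, a linear encoder discards at least $k-n$ independent components of $X$. Its cost is at least $1-n/k$ for every $\gamma$, whereas the optimal cost tends to zero.

**Remark 2 (Compressing First)** Footnote 4 of [1] asks about separated schemes. Consider the single-layer version: a nearest-neighbor quantizer with $M$ points, followed by a hiding code for $M$ messages, possibly with a key. We model separation by joining the two through a uniformly random labeling of the points. The receiver outputs the point bearing the decoded label. For fixed $k$ and $n$, every such scheme has worst-case cost
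$$J=\Omega\big(\gamma^{-n/(n+k)}/\log\gamma\big),$$
so it loses in the exponent.

To see this, let $M_0=\gamma^{nk/(2n+2k)}$. If $M\le M_0$, the rate-distortion bound gives $J\ge M_0^{-2/k}$. Otherwise, define $\nu$ by $(1+P_E/\nu)^{n/2}=M_0/4$. The attacker adds $\mathcal N(0,\nu I_n)$ noise with probability $P_A/\nu=\Theta(\gamma^{-n/(n+k)})$. When it does, Fano's inequality gives a decoding error with probability at least $\log2/\log M_0$. After an error, the output is uniform over the other $M-1$ points, so its expected cost is at least 1.

**Remark 3 (Role of the Condition $k>n$)** For $k<n$, the conclusion of Theorem 1 is false. Fix $P_E$ and a white Gaussian host, and let $P_A\to0$. The attacker can output $0$ with probability $P_A/(\sigma_s+\sqrt{P_E})^2$, which forces $J^*_{k,n}=\Omega(1/\gamma)$. For $k=n$, Theorems 2 and 3 apply, but our construction does not, because $R$ in (5) stays bounded. For the scalar game of [1], Theorem 3 gives the strong-host constant $b_{1,1}=6/\pi$ as a lower bound over all encoders.

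## 4 Numerical Results

For two watermark samples in one host sample, the interval in Corollary 2 has endpoints
$$b_{2,1}=5/3,\qquad c_2=10\pi/(9\sqrt3)\approx2.015 .$$
In that limit, the folded quantizer is within $0.83$ dB of optimal.

Table 1 evaluates the bounds of Sec. 3.3. The lower bound holds for every $\sigma_s>0$.

| $\gamma$ | Shannon limit $\log(1+\gamma)$ | Upper bound $F(\gamma)$ | Lower bound (10) | $p$ used |
|---|---|---|---|---|
| $10^2$ | 4.615 | 4.495 | 4.225 | 26 |
| $10^3$ | 6.909 | 6.831 | 6.771 | 148 |
| $10^4$ | 9.210 | 9.154 | 9.143 | 1100 |
| $10^5$ | 11.513 | 11.468 | 11.466 | 8756 |

**Table 1.** Bounds on the recoverable watermark variance per host sample. Linear encoders recover at most 1.

## 5 Conclusions

When the watermark is longer than the host, keyless soft watermarking with long blocks approaches the Shannon limit as the attack becomes weak. This holds for every host and under expected distortion constraints. The limit is never attained exactly, and we have found the leading term of the loss in two regimes.

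Our constructions are asymptotic: the first needs a very large $\gamma$, and the second a very long watermark. We have not determined the exact constant at fixed $k>n$, nor the value at $k=n$.
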